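# Spectral simplex method with polynomial arithmetic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest and the smallest spectral radius in a family of nonnegative $d\times d$ matrices whose rows are chosen independently from finite sets or bounded polyhedra. The spectral simplex method is known to solve both problems in finite time. We show that its original pivot rule can visit all $2^d$ matrices of a positive family with two choices per row. We then prove that an optimal matrix can be found exactly, for arbitrary real data, by a number of arithmetic operations and comparisons polynomial in $d$ and in the number of given rows or inequalities. Operations have unit cost, and no bound on bit lengths is claimed. This yields a global pivot rule of polynomial total cost that makes at most $d$ pivots, from any starting matrix in the minimization problem and from any irreducible one in the maximization problem. The proof combines the price search behind the recent strongly polynomial algorithm for linear programming with a new parametric search for algorithms that inspect logarithms of minors.

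**Keywords** Nonnegative matrix · Spectral radius · Product family · Pivot rule · Arithmetic complexity · Parametric search · Von Neumann model

**Mathematics Subject Classification** 15B48 · 90C26 · 90C32 · 68Q25

## 1 Introduction

We are concerned with the cost of optimizing the spectral radius exactly over a set of nonnegative matrices with independent rows.

**Definition 1** Let $\mathcal F_1,\dots,\mathcal F_d\subset\mathbb R^d_+$ be nonempty compact sets, called *uncertainty sets*. The *product family* $\mathcal A=\mathcal F_1\times\dots\times\mathcal F_d$ is the set of matrices whose $i$th row lies in $\mathcal F_i$ for every $i$.

Such families arise in risk-sensitive control [10] and were studied by Blondel and Nesterov [3]. The spectral simplex method, proposed in [16], improves a matrix one row at a time by means of its leading eigenvector. Protasov [18, Theorems 1–3] proved that, suitably organized, it reaches the optimum in finite time whenever the uncertainty sets are finite or polyhedral. He asked whether the problem has a polynomial algorithm (Question 1) and what the complexity of the method is (Question 2).

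Akian, Gaubert, Grand-Clément and Guillaud [1] answered the first question. They maximize the spectral radius over finite rational sets in polynomial time, using the ellipsoid method and separation bounds for algebraic numbers. Their operation count grows with the bit length of the data. Cvetković and Protasov [6] obtained convergence rates for the spectral simplex method and its greedy version, with constants that depend on the uncertainty sets.

OpenAI recently gave a strongly polynomial algorithm for linear programming [17]; see the accounts in [5, 7]. It can compare the optimal spectral radius with a given number. It does not directly give the optimum, which is in general irrational, and the number of bisection steps needed to identify an optimal matrix again depends on the data. Megiddo's parametric search [14] would remove this dependence if every test in the algorithm had low degree in the parameter. But a comparison between large integer combinations of logarithms of determinants has exponential degree.

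The aim of this paper is to remove the dependence on the data. Suppose the uncertainty sets are finite or bounded polyhedra, described by $N$ rows or inequalities in total. We prove that both optimization problems are solved exactly in a number of arithmetic operations polynomial in $d$ and $N$ alone (Theorem 2). To our knowledge, no such bound was known even for positive families with two-element uncertainty sets. With a different pivot rule, finite termination in [18, Theorems 2 and 3] then improves to at most $d$ pivots and polynomially many operations in total (Theorem 3). A change of rule is necessary: on positive families with two choices per row, the worst case of the original rule is exactly $2^d-1$ pivots (Proposition 1). This answers Question 2.

The main idea is to run a feasibility algorithm at the unknown optimal value $\lambda$. Near that value, the logarithms of all minors in a given test are approximately affine functions of one number $\log|\lambda-\alpha|$, for a suitable algebraic $\alpha$. A test of exponential degree thus reduces to approximate comparisons with this number, and each comparison is a feasibility problem.

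Our bounds count operations on real numbers at unit cost, as in [4]. We use repeated squaring and do not bound bit lengths, so we do not claim strong polynomiality in the Turing sense. The pivot rule is global: it first finds an optimal matrix and then moves towards it. The polynomials have very large degree, and the algorithm is not intended for practical use.

Section 2 states the problem and proves Proposition 1. Section 3 presents the feasibility algorithm. Its plan is that of [17] as summarized in [5]: rescale two orthogonal spaces by prices, approximate logarithms of determinants, and restart when a new scale appears. We claim no novelty for that plan. We quote the price search and prove everything else, because we need a version with restricted access to the data. Section 4 contains the parametric search, which is our main contribution. Section 5 applies it to the spectral radius, and Sect. 6 gives further applications.

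Logarithms are to base 2. We write $\|\cdot\|$ for the maximum norm, $(\cdot,\cdot)$ for the scalar product, $e$ for the vector of ones, $e_i$ for the basis vectors, and $a_i$ for the $i$th row of $A$. Vector inequalities are entrywise.

## 2 The spectral simplex method. Statement of the problem

### 2.1 Definitions and notation

Each $\mathcal F_i$ is either a list of $m_i$ nonnegative rows or a nonempty bounded polyhedron $\{x\ge0\mid C_ix\le\gamma_i\}$ with $m_i$ inequalities. Put $N=\sum m_i$. In both cases we can write

$$\operatorname{co}\mathcal F_i=V_i\,\Xi_i,\qquad \Xi_i=\{\xi\ge0\mid C_i\xi\le\gamma_i\},\tag{1}$$

where $\Xi_i$ is a nonempty polytope. For a list, $\Xi_i$ is a simplex and the columns of $V_i$ are the listed rows. For a polyhedron, $V_i=I$. A *vertex matrix* has rows $V_i\xi_i$, where $\xi_i$ is a vertex of $\Xi_i$. It belongs to $\mathcal A$. Let $\rho_{\max}$ and $\rho_{\min}$ be the extreme values of the spectral radius $\rho$ on $\operatorname{co}\mathcal A$.

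A *leading eigenvector* of $A\ge0$ is a nonzero $v\ge0$ with $Av=\rho(A)v$. We use the following standard facts of Perron–Frobenius theory. Matrices of size one count as irreducible.

**Lemma 1** *Let $A\ge0$.*

(a) *If $Ax\ge\mu x$ for a nonzero $x\ge0$, then $\rho(A)\ge\mu$.*

(b) *$\rho(A)<\mu$ if and only if $Ax<\mu x$ for some $x>0$.*

(c) *Let $A$ be irreducible. If $Ax\le\mu x$ for a nonzero $x\ge0$, then $\rho(A)\le\mu$. Every proper principal submatrix has spectral radius less than $\rho(A)$.*

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, or a step of a Turing machine. Rounding, roots and logarithms are not operations.

By an *algebraic number* we mean a real root of a nonzero polynomial whose coefficients have been computed. It is stored as the polynomial and the position of the root among its real roots. Quantifier elimination with a fixed number of variables takes polynomially many operations in the number and degrees of the polynomials [2, Chap. 14]. Hence, at polynomial cost, we can compare algebraic numbers, evaluate polynomials at them, and combine a bounded number of them arithmetically. We can also list the complex roots $z$ of a polynomial with their multiplicities, and obtain $\operatorname{Re}z$ and $|z-\alpha|$ for algebraic $\alpha$. Every algebraic number below is built from a bounded number of roots of determinants, so all degrees remain polynomial.

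### 2.2 The worst case of the original rule

Let $v$ be a leading eigenvector of the current matrix $A\in\operatorname{co}\mathcal A$. In the maximization problem, a *pivot* replaces one row $a_i$ by a row $b\in\mathcal F_i$ with $(b,v)>(a_i,v)$. By Lemma 1(a), this does not decrease $\rho$. In the minimization problem the inequality is reversed. The rule of [18, Sect. 2.4] takes the smallest $i$ that admits a pivot, and the best $b$ for that $i$.

On positive families each pivot changes $\rho$ strictly [18, Proposition 2]. So with two choices per row, a run that starts in $\mathcal A$ makes at most $2^d-1$ pivots. The following analogue of the examples of Klee and Minty [12] and of Melekopoglou and Condon [15] attains this bound.

**Proposition 1** *For each $d\ge2$ there is a product family with two-element uncertainty sets and entries in $\{1,2,3\}$ on which the original rule makes $2^d-1$ pivots from a suitable starting matrix. This holds for both optimization problems.*

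*Proof* For $s_i\in\{-1,1\}$, take the rows

$$a_i=2e+s_i(e_{i+1}-e_i)\quad(i<d),\qquad a_d=2e+s_de_d.$$

Let $Av=\lambda v$ with $v>0$. Then $\lambda\ge2d-1>1$. Put $\delta_i=v_{i+1}-v_i$ for $i<d$, and $\delta_d=v_d>0$. We have $\lambda v_i=2(e,v)+s_i\delta_i$ for all $i$. Subtracting consecutive equations gives

$$(\lambda+s_i)\delta_i=s_{i+1}\delta_{i+1},\qquad i<d.\tag{2}$$

Thus $s_i\delta_i$ has the sign $\pi_i=s_is_{i+1}\cdots s_d$. In the maximization problem, row $i$ admits a pivot exactly when $\pi_i=-1$. That pivot reverses $\pi_1,\dots,\pi_i$. For the smallest such $i$, it lowers the integer $\sum_{\pi_j=-1}2^{j-1}$ by one. At $s=(1,\dots,1,-1)$ this integer equals $2^d-1$. In the minimization problem each pivot raises it by one, and we start at $s=(1,\dots,1)$. $\square$

*Remark 1* Starting at the arithmetic mean, as in [18, Sect. 3.4], does not help. Let $s_d\in\{-1,\frac12\}$ instead. The mean has $s_d=-\frac14$, and (2) still holds. Row $d$ is changed only when all other rows are maximal. By (2), this means $s_i=\operatorname{sign}\delta_i=\pm1$ for all $i<d$. The change reverses the signs of all these $\delta_i$, and $2^{d-1}-1$ further pivots follow.

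### 2.3 Reduction to linear inequalities with a parameter

**Lemma 2** *For any nonnegative uncertainty sets of the form (1), both $\rho_{\max}$ and $\rho_{\min}$ are attained at vertex matrices. Under the constraints $u\ge0$, $\xi_i\ge0$, $C_i\xi_i\le u_i\gamma_i$, the system*

$$\sum_iV_i\xi_i\ge\lambda u,\qquad (e,u)>0\tag{3}$$

*is solvable exactly for $\lambda\le\rho_{\max}$, and the system*

$$\sum_iV_i\xi_i<\lambda u,\qquad u>0\tag{4}$$

*is solvable exactly for $\lambda>\rho_{\min}$.*

*Proof* The first assertion is essentially [18, Corollary 1]. Let $A\in\operatorname{co}\mathcal A$ have a leading eigenvector $v$. A vertex matrix $A'$ maximizing each $(a_i',v)$ satisfies $A'v\ge\rho(A)v$, so $\rho(A')\ge\rho(A)$. For $\mu>\rho(A)$, take $x>0$ with $Ax<\mu x$. A vertex matrix $A'$ minimizing each $(a_i',x)$ has $\rho(A')<\mu$. There are finitely many vertex matrices, so the assertion follows.

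The constraints say that $\xi_i\in u_i\Xi_i$. This includes the case $u_i=0$, because $\Xi_i$ is nonempty and bounded. Hence $\sum V_i\xi_i$ ranges over the vectors $A^Tu$ with $A\in\operatorname{co}\mathcal A$. Apply Lemma 1(a, b) to $A^T$, taking for $u$ in (3) a leading eigenvector of $A^T$. $\square$

## 3 Linear inequalities and logarithms of minors

### 3.1 Statement of the problem

Let $E$ be a real $m\times n$ matrix, $n\ge2$, whose last $m$ columns form the identity matrix. By Tucker's theorem [19], there are nonnegative vectors

$$x\in\ker E,\qquad s\in(\ker E)^\perp,\qquad x+s>0.\tag{5}$$

Their supports are disjoint, and $P(E)=\operatorname{supp}x$ is the largest support of a nonnegative vector in $\ker E$.

For a set $B$ of $m$ columns, let $\Delta_B$ be the corresponding minor. If $\Delta_B\ne0$, we call $B$ a *basis* and put $\ell_B=\log|\Delta_B|$. A *form* is a rational linear combination of $1$ and some of the $\ell_B$. We allow only two kinds of queries about $E$.

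- **(S)** Given $B$, return the sign of $\Delta_B$.
- **(L)** Given forms $L_1,\dots,L_r$ and an integer $k$ in unary, return a vector with $k+3$ binary places within the *tolerance* $2^{-k}$ of
$$(1,L_1,\dots,L_r)\big/\max(1,|L_1|,\dots,|L_r|).\tag{6}$$

If $L'\ge1$, a query (L) with $O(k)$ binary places either certifies $|L|>2^kL'$ or gives $L/L'$ to within $2^{-k}$.

**Proposition 2** *A deterministic Turing machine with queries (S) and (L) finds $P(E)$ in time polynomial in $n$, whichever admissible answers it receives.*

We need the price search of OpenAI [17, Sect. 6]. The following statement is the case of one slot per coordinate in Comin's formulation [5, Sects. 4 and 5].

**Theorem A** *There is a deterministic algorithm with the following properties. Given positive integers $n,R$, it runs in time polynomial in $n$ and $\log R$. It proposes price vectors $p\in\mathbb Q^n$, receives a reply in $\{-1,1\}^n$ to each, and outputs a vector $\bar p$. Let $\sigma_i\in\{-1,1\}$ and integers $b_i\in[-R,R]$ be such that, for every proposed $p$, the reply equals $\sigma_i$ in each coordinate $i$ maximizing $b_i-\sigma_ip_i$. Then $\sigma_i\bar p_i\ge b_i$ for all $i$.*

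The conclusion holds for every pair $(\sigma,b)$ consistent with the run, so the pair may be chosen after the run.

### 3.2 Three auxiliary facts

Fix the integers

$$M=10n^3,\quad D=8M^2,\quad Q=2^{M^2}(2D)^M,\quad Z=8DQ,\quad U=10M^2Z,\quad R=3nU^M.$$

All have bit length polynomial in $n$. The first lemma is a quantitative form of Abhyankar's inequality in valuation theory.

**Lemma 3** *For any bases $B_1,\dots,B_M$ there is a nonzero $\varepsilon\in\{-1,0,1\}^M$ with $\left|\sum_j\varepsilon_j\ell_{B_j}\right|\le M$.*

The proof is given in the Appendix.

Let $T_1,\dots,T_h\ge D$ be real numbers, called *scales*, where $0\le h<M$. A *$c$-expansion* of a real number $\ell$ is a sequence of integer *digits* $\nu_1,\dots,\nu_h$ such that the *tails* $t_k=\ell-\sum_{j\le k}\nu_jT_j$ satisfy

$$|\nu_k|\le cZ,\quad |t_k|\le cT_k/D\quad(1\le k\le h),\qquad |t_h|\le cZ.$$

Expansions can be added and subtracted, and their constants $c$ add. A number of modulus at most $M$ has an $M$-expansion with zero digits. A $4M$-expansion is unique, since $4M/D<\frac12$. When it exists, put

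$$\varphi(\ell)=\sum_{k=1}^h\nu_kU^{h+1-k}+t_h.$$

Then $|\varphi(\ell)|\le U^M$. We write $\varphi_B=\varphi(\ell_B)$. The next lemma adapts the decomposition of Frank and Tardos [8].

**Lemma 4** (a) *Given fewer than $M$ bases, one can construct in polynomial time scales, given as forms, for which each of their $\ell_B$ has a $1$-expansion.*

(b) *For these scales and any basis $B$, one can in polynomial time either find a $4M$-expansion of $\ell_B$ or establish that it has no $2M$-expansion. In the first case $\varphi_B$ can be computed to polynomially many binary places.*

(c) *Let $\ell_1,\dots,\ell_r$, $r\le M$, have $4M$-expansions, and let $|c|\le M$. For any $\varepsilon_j=\pm1$, the numbers $c+\sum\varepsilon_j\ell_j$ and $c+\sum\varepsilon_j\varphi(\ell_j)$ have the same sign.*

*Proof* (a) Begin with the vector $y$ of the given $\ell_B$. A query (L) either certifies $\|y\|\le Z$, and then we stop, or finds an index $j$ with $|y_j|\ge\max(DQ,\|y\|/2)$. In the second case it also gives the sign of $y_j$ and a rational vector $a$ within $1/(2DQ)$ of $y/|y_j|$.

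Simultaneous Diophantine approximation [13, Proposition 1.39] gives, in polynomial time, an integer $1\le q\le Q$ and an integer vector $\nu$ with $\|qa-\nu\|\le1/(2D)$. The next scale is $T=|y_j|/q\ge D$. We have $\|y-T\nu\|\le T/D$ and $\|\nu\|\le2Q+1\le Z$. Replace $y$ by $y-T\nu$ and repeat.

Any coordinate for which $y_i/T$ is an integer becomes zero. So zero coordinates stay zero, and the $j$th coordinate becomes zero. The number of steps is therefore at most the number of bases. Each step adds polynomially many bits to the coefficients of the forms.

(b) For $k=1,\dots,h$, compute $t_{k-1}/T_k$ to within $1/D$, and let $\nu_k$ be the nearest integer to the result. Require that $|\nu_k|\le2MZ$ and that the result be within $3M/D$ of $\nu_k$. Finally, compute $t_h$ to within $1$ and require the result to have modulus at most $3MZ$. Report failure if a requirement is violated, or if one of the quantities is certified to exceed $3MZ$ in modulus.

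If the procedure succeeds, it has found a $4M$-expansion. If a $2M$-expansion exists, induction on $k$ shows that the procedure finds its digits and succeeds. The bounded form $t_h$ can then be approximated by (L).

(c) Add the digits with the signs $\varepsilon_j$. If all $h$ sums vanish, the two numbers are equal. Otherwise let $\nu\ne0$ be the first nonzero sum, at position $k$. The first number differs from $\nu T_k$ by at most $4M^2T_k/D+M<T_k$. The second differs from $\nu U^{h+1-k}$ by at most $8M^2ZU^{h-k}+M<U^{h+1-k}$. Both have the sign of $\nu$. $\square$

The map $\varphi$ also preserves linear relations approximately.

**Lemma 5** *Let a positive vector $y\in\mathbb R^n$ satisfy finitely many relations*

$$\sum_{j\in J}\varepsilon_j2^{\ell_{B_j}}y_j=0,\qquad \varnothing\ne J\subset\{1,\dots,n\},\quad\varepsilon_j=\pm1,\tag{7}$$

*in which every $\ell_{B_j}$ has a $4M$-expansion. Then there is $b\in[1,R]^n$ such that, for each of these relations,*

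$$\Big|\sum_{j\in J}\varepsilon_j2^{\varphi_{B_j}+b_j}\Big|\le n2^{-10n}\max_{j\in J}2^{\varphi_{B_j}+b_j}.\tag{8}$$

*Proof* In each relation choose a term of largest modulus, with index $k$, and put $u_j=\ell_{B_j}+\log y_j-\ell_{B_k}-\log y_k\le0$. Require the number $\varphi_{B_j}+b_j-\varphi_{B_k}-b_k$ to equal $u_j$ if $u_j\ge-10n$, and to be at most $-10n$ otherwise.

Together these requirements form a system of difference constraints $b_i-b_j\le\varphi_B-\varphi_{B'}+c$ with $|c|\le10n$. If each $\varphi_B$ is replaced by $\ell_B$, the system has the solution $b_j=\log y_j$, so its graph has no negative cycle. The length of a simple cycle involves at most $2n$ logarithms and a constant of modulus at most $10n^2$. By Lemma 4(c), the system with $\varphi$ has no negative cycle either.

Shortest path distances give a solution in an interval of length $n(2U^M+10n)$, which we translate into $[1,R]$. Now divide the sums in (7) and (8) by the moduli of their $k$th terms. Corresponding terms differ by at most $2^{-10n}$, and (8) follows. $\square$

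### 3.3 The algorithm

For a basis $B$ and indices $i\in B$, $j\notin B$, write $B_{ij}=(B\setminus\{i\})\cup\{j\}$. The entries of $E_B^{-1}E$ in the nonbasic columns are $g_{ij}=\pm\Delta_{B_{ij}}/\Delta_B$, where the sign depends only on the indices. The vectors in (5) satisfy

$$x_i+\sum_{j\notin B}g_{ij}x_j=0\quad(i\in B),\qquad s_j-\sum_{i\in B}g_{ij}s_i=0\quad(j\notin B).\tag{9}$$

We denote the complement of $B$ by $\bar B$.

*Initialization.* Let $\mathcal B$ be an empty list of bases.

*Main loop. One round.* Construct scales for $\mathcal B$ and start the search of Theorem A. Apply Lemma 4(b) to every basis met during the round. If it fails, append that basis to $\mathcal B$ and begin a new round. Otherwise fix an integer $\psi_B$ with $|\psi_B-\varphi_B|\le1$. Reply to a price $p$ as follows.

1. Put $w(B)=\psi_B+\sum_{j\in B}p_j$ and start at the identity basis. Inspect all bases $B_{ij}$, and move to the one of largest weight if this raises $w$ by more than $1$. Repeat until no such move exists.

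2. At the final basis put
$$\hat g_{ij}=\operatorname{sign}(g_{ij})\,2^{\varphi_{B_{ij}}-\varphi_B+p_j-p_i},$$
with $\hat g_{ij}=0$ if $g_{ij}=0$. Then $|\hat g_{ij}|\le8$. Compute a rational matrix $G$ whose entries are within $1/(16n^2)$ of these numbers.

3. In each coordinate $i=1,\dots,n$, reply $+1$ if the system
$$0\le z\le e,\qquad z_i\ge\tfrac12,\qquad\|z_B+Gz_{\bar B}\|\le\tfrac1{8n}\tag{10}$$
is solvable, and $-1$ otherwise. This is a rational linear program of polynomial size, so it is solved in polynomial time [11].

*Termination.* When the search outputs $\bar p$, return $\{i\mid\bar p_i>0\}$.

### 3.4 Proof of Proposition 2

*The number of rounds.* Suppose the list reaches length $M$. Take the relation of Lemma 3 and its last nonzero coefficient $\varepsilon_j$. Then $\ell_{B_j}$ is within $M$ of a signed sum of logarithms of earlier members. It therefore had a $2M$-expansion in the round in which it was appended, a contradiction. So there are at most $M$ rounds.

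*The length of step 1.* Let $B^0,\dots,B^T$ be consecutive bases of the walk. For $t<T$ put $\gamma_t=w(B^{t+1})-w(B^t)>1$. Up to sign, $\Delta_{B^T}/\Delta_{B^t}$ is the determinant of the submatrix of $(g_{ij})$ at $B^t$ with rows $B^t\setminus B^T$ and columns $B^T\setminus B^t$. A largest term of this determinant gives a perfect matching between these two sets such that

$$\ell_{B^T}-\ell_{B^t}\le n^2+\sum_{(i,j)}\big(\ell_{B^t_{ij}}-\ell_{B^t}\big).$$

All these bases have been inspected, so Lemma 4(c) gives the same inequality for $\varphi$. Passing to $\psi$ costs at most $2n+2$, and the prices contribute equally to both sides. Hence

$$w(B^T)-w(B^t)\le n^2+2n+2+n\gamma_t\le3n^2\gamma_t.$$

Each move thus multiplies $w(B^T)-w(B^t)$ by at most $1-1/(3n^2)$. This difference is at most $2U^M+2+2n\|p\|$ for $t=0$, and exceeds $1$ for $t=T-1$. Since $p$ has polynomial bit length, $T$ is polynomially bounded. So is the total running time.

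*Correctness.* Consider the last round and put $y=x+s$. For each final basis of step 1, multiply the equations (9) by $|\Delta_B|$ and delete the zero terms. The nonempty relations have the form (7). Let $b$ be given by Lemma 5 for all of them together. Put $\sigma_i=1$ on $P(E)$ and $\sigma_i=-1$ elsewhere.

Fix a proposed price $p$. Define $\hat x_j=2^{b_j-p_j}$ for $j\in P(E)$ and $\hat s_j=2^{b_j+p_j}$ for $j\notin P(E)$, with all other entries zero. We have $|\hat g_{ij}|\le8$ and $8n2^{-10n}\le1/(16n)$. So (8), together with the rounding error in $G$, gives

$$\|\hat x_B+G\hat x_{\bar B}\|\le\frac{\|\hat x\|}{8n},\qquad\|\hat s_{\bar B}-G^T\hat s_B\|\le\frac{\|\hat s\|}{8n}.$$

Let $i$ maximize $\lceil b_i\rceil-\sigma_ip_i$. If $i\in P(E)$, then $\hat x_i\ge\|\hat x\|/2$. So $\hat x/\|\hat x\|$ solves (10), and the reply is $+1$. If $i\notin P(E)$, then $\hat s_i\ge\|\hat s\|/2>0$. A solution of (10) would give

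$$\frac{\|\hat s\|}4\le(\hat s,z)=(\hat s_B,\,z_B+Gz_{\bar B})+(\hat s_{\bar B}-G^T\hat s_B,\,z_{\bar B})\le\frac{\|\hat s\|}8.$$

Hence the reply is $-1$. Theorem A now yields $\sigma_i\bar p_i\ge\lceil b_i\rceil\ge1$ for all $i$, and the output is $P(E)$. $\square$

## 4 Finding the critical value of the parameter

### 4.1 Statement of the problem

Let $W(\lambda)=W_0+\lambda W_1$ be a real matrix. Consider the system

$$y\ge0,\qquad W(\lambda)y\ge0,\tag{11}$$

in which a prescribed subset of the inequalities is required to be strict. Let $n$ be the total number of inequalities, and put $E(\lambda)=(-W(\lambda)\mid I)$. The system is solvable exactly when $P(E(\lambda))$ contains the indices of the strict inequalities. Each minor of $E(\lambda)$ is a polynomial in $\lambda$ of degree at most $n$, which we compute by interpolation when needed.

We call $\lambda_*\in\mathbb R$ the *critical value* if (11) is solvable exactly for $\lambda>\lambda_*$, or exactly for $\lambda\le\lambda_*$. The algorithm is told which alternative holds. Deciding solvability at $\omega$ then decides whether $\omega>\lambda_*$.

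### 4.2 Auxiliary facts and observations

A *logarithmic number* is a number $\theta=q^{-1}\log y$, stored as a computed real $y>0$ and a positive integer $q$ of polynomial bit length. Rationals of polynomial bit length are logarithmic numbers. By repeated squaring, we can form linear combinations of logarithmic numbers with such rational coefficients, and find their signs, at polynomial cost.

**Observation 1** *Let $\beta>0$ be algebraic. At polynomial cost one can compare $\log\beta$ with a logarithmic number, and approximate it by one to polynomially many binary places.*

To compare $\beta^q$ with $y$, reduce $X^q$ modulo the defining polynomial $\sum_{j=0}^r c_jX^j$ by repeated squaring. Since this polynomial vanishes at $\beta$, its two largest terms at $\beta$ differ in modulus by a factor of at most $r$. Thus $\log\beta$ is within $r$ of $(k-j)^{-1}\log|c_j/c_k|$ for some $j<k$. Find such a pair by comparisons, and then bisect.

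The running time in Proposition 2 bounds the length of every query, and the map (6) is 2-Lipschitz. We can therefore fix $\eta=2^{-\kappa}\le\frac12$, with $\kappa$ polynomial in $n$, with the following property: changing each $\ell_B$ by at most $6n\eta$ changes the vector (6) in any query by at most a quarter of its tolerance.

**Observation 2** *Suppose each $\ell_B$ in a query (L) is replaced by a number within $6n\eta$ of it. The query can then be answered to within half its tolerance by polynomially many sign tests on rational linear combinations of $1$ and these numbers.*

Indeed, sign tests find the denominator in (6), and bisection finds each ratio.

**Lemma 6** *Solvability of (11) at an algebraic number $\omega$ of polynomially bounded degree is decided in polynomially many operations.*

*Proof* Run the machine of Proposition 2 on $E(\omega)$. Its minors are algebraic numbers, so (S) is answered exactly. Observations 1 and 2 answer (L). $\square$

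We next use the familiar approximation of a polynomial by a monomial that underlies Newton polygons. Let $f\not\equiv0$ be a minor and let $\alpha$ be algebraic. For $t>0$, call a complex root $z$ of $f$ *near* if $|z-\alpha|\le\eta t$, and *far* if $|z-\alpha|\ge t/\eta$. We say that $t$ *separates* $f$ at $\alpha$ if every root is near or far.

**Observation 3** *Suppose $t$ separates $f$ at $\alpha$, and let $k_f$ be the number of near roots, counted with multiplicity. From the division into near and far roots alone, one can compute the signs of $f(\alpha\pm t)$ and a logarithmic number $\theta_f$ with*

$$\big|\log|f(\alpha\pm t)|-\theta_f-k_f\log t\big|\le3n\eta.\tag{12}$$

Indeed, $\log|\alpha\pm t-z|$ is within $2\eta$ of $\log t$ for a near root, and within $2\eta$ of $\log|\alpha-z|$ for a far one. Approximate each of the latter to within $\eta$, and add the logarithm of the modulus of the leading coefficient. For real $z$, the factor $\alpha\pm t-z$ has the sign of $\pm t$ if $z$ is near, and that of $\alpha-z$ if $z$ is far.

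For a logarithmic number $\theta$, the point $\alpha\pm2^\theta$ may have exponential degree, so Lemma 6 does not apply to it. An approximate comparison is still possible.

**Lemma 7** *Suppose (11) has a critical value $\lambda_*$. Let $\alpha$ be algebraic of polynomially bounded degree, let $\sigma=\pm1$, and let $\theta$ be a logarithmic number. In polynomially many operations one can decide whether $\alpha+\sigma t>\lambda_*$ for some $t>0$, chosen by the algorithm, with $|\log t-\theta|\le\eta$.*

*Proof* Simulate the machine on $E(\alpha+\sigma2^\theta)$. For each nonzero polynomial $f$ that occurs as a minor in a query, use Observation 1 to check whether $2^\theta$ separates $f$ at $\alpha$. As long as it does, Observations 2 and 3 answer the queries. If the run finishes, the lemma holds with $t=2^\theta$.

Otherwise we find a root $z$ for which $r=|z-\alpha|$ satisfies $\eta r<2^\theta<r/\eta$. Bisection on $[\eta,1/\eta]$, using Observation 1, gives a rational $c$ of polynomial bit length with $|\log(cr)-\theta|\le\eta$. Abandon the simulation and apply Lemma 6 to $\alpha+\sigma cr$. $\square$

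### 4.3 Fundamental theorem

**Theorem 1** *Suppose the system (11), with arbitrary real coefficients, has a critical value $\lambda_*$. Then $\lambda_*$ can be computed as an algebraic number in a number of operations polynomial in $n$.*

*Proof* We simulate the machine of Proposition 2 on $E(\lambda)$ simultaneously for all $\lambda\in(\lambda_*,\lambda_*+\varepsilon)$. The number $\varepsilon>0$ appears only in the analysis, and we decrease it finitely many times. For a fixed $\omega$ and small enough $\varepsilon$, we have $\omega>\lambda$ if $\omega>\lambda_*$, and $\omega<\lambda$ otherwise. Thus Lemma 6 compares $\lambda$ with algebraic numbers. In particular, a query (S) is answered by comparing $\lambda$ with the real roots of the minor.

Consider a query (L), and collect the complex roots of all minors in it. If there are none, the minors are constant and Observation 2 applies. Otherwise let $\alpha$ be the real part of a root that is closest to $\lambda$ among all such real parts. It is found by comparing $\lambda$ with the midpoints of consecutive real parts. Find also $\sigma=\operatorname{sign}(\lambda-\alpha)$, and write $t=|\lambda-\alpha|>0$. By the choice of $\alpha$,

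$$|\lambda-z|\ge t\quad\text{for every collected root }z.\tag{13}$$

For each root, compare $t$ with $\eta|z-\alpha|$ and with $|z-\alpha|/\eta$. These are comparisons of $\lambda$ with algebraic numbers. There are two cases.

*Case 1. Some root $z_0$ is neither near nor far.* Put $r=|z_0-\alpha|$, so that $\eta r<t<r/\eta$. Bisection gives a rational $c$ with $|cr-t|\le\eta^2r\le\eta t$. The algebraic number $\omega=\alpha+\sigma cr$ satisfies $|\omega-\lambda|\le\eta t$. By (13), the ratio $|\omega-z|/|\lambda-z|$ lies in $[1-\eta,1+\eta]$ for every collected root. Hence $\log|f(\omega)|$ is within $2n\eta$ of $\log|f(\lambda)|$ for every minor $f$ in the query. Observations 1 and 2 give the answer.

*Case 2. The number $t$ separates every minor in the query.* By (12), each $\ell_B$ is within $3n\eta$ of $\theta_f+k_f\tau$, where only $\tau=\log t$ is unknown. Carry out the procedure of Observation 2 on these expressions. Each sign test either does not involve $\tau$, or compares $\tau$ with a logarithmic number $\theta$.

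Maintain an open interval $(\theta^-,\theta^+)$, initially the whole line. If $\theta$ lies outside it, give the answer common to all its points. If $\theta$ lies inside, apply Lemma 7, which establishes either $\tau<\theta+\eta$ or $\tau>\theta-\eta$. In the first case answer "$\tau<\theta$" and set $\theta^+=\theta$. In the second case answer "$\tau>\theta$" and set $\theta^-=\theta$.

The interval stays nonempty, every answer is true for all its points, and $\theta^--\eta<\tau<\theta^++\eta$. Consequently all answers are true for some $\tau'$ with $|\tau'-\tau|\le2\eta$. The numbers $\theta_f+k_f\tau'$ are within $5n\eta$ of the $\ell_B$, so Observation 2 applies.

In both cases the query costs polynomially many operations and is answered to within half its tolerance. Only this dyadic answer is passed to the machine, so degrees and denominators do not accumulate from one query to the next. Every finite part of the simulation is an admissible run for all $\lambda$ sufficiently close to $\lambda_*$ from the right. The simulation therefore stops within the polynomial bound of Proposition 2.

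We claim that $\lambda_*$ is a root of a nonzero polynomial that occurred as a minor in some query. Suppose it is not. Then all queried signs are constant near $\lambda_*$, and all queried vectors (6) are continuous at $\lambda_*$. Only half of each tolerance was used, so the same answers are admissible on a two-sided neighbourhood of $\lambda_*$. By Proposition 2, $P(E(\lambda))$ is constant on that neighbourhood. This contradicts the definition of $\lambda_*$.

Finally, apply Lemma 6 to the real roots of these polynomials. The largest root that does not exceed $\lambda_*$ is $\lambda_*$. $\square$

## 5 Maximizing and minimizing the spectral radius

### 5.1 Finding an optimal matrix

**Theorem 2** *Let $\mathcal A$ be a nonnegative product family with real data, each uncertainty set being finite or a bounded polyhedron. The algebraic numbers $\rho_{\max}$ and $\rho_{\min}$, and vertex matrices attaining them, can be found in a number of operations polynomial in $d$ and $N$. The family need not be irreducible.*

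*Proof* Systems (3) and (4) have the form (11), with $n=O(d^2+N)$. By Lemma 2 and Theorem 1, we can compute the optimal value of either problem. The same is true when the polytopes $\Xi_i$ are replaced by nonempty faces.

Go once through all inequalities defining $\Xi_1,\dots,\Xi_d$, including the sign constraints. Turn the current inequality into an equality. Keep the change if the face is nonempty and the optimal value is unchanged. Nonemptiness is checked by applying Lemma 6 to the homogenized system, which has no parameter.

By Lemma 2, the resulting family has an optimal vertex matrix, given by vertices $\xi_i$ of the original polytopes. Every inequality that is tight at $\xi_i$ was kept as an equality, since at its turn the trial family contained this optimal matrix. Thus $\xi_i$ is the unique solution of the equalities kept for $\Xi_i$, and Gaussian elimination finds it. $\square$

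### 5.2 The pivot rule

The last step is an analogue of the Hirsch bound for Leontief substitution systems [9].

*Initialization.* Find an optimal vertex matrix $\bar A$ by Theorem 2. For maximization, let $K$ be the index set of an irreducible diagonal block of $\bar A$ with spectral radius $\rho_{\max}$. It is found from the strongly connected components of the graph of $\bar A$. For minimization, let $K=\{1,\dots,d\}$.

*Main loop. The $k$th iteration.* Take a leading eigenvector $v$ of $A_k$. Choose the smallest $i\in K$ for which replacing the $i$th row by $\bar a_i$ is a pivot, and make that replacement. If there is no such $i$, stop.

The entering row improves the scalar product with $v$, but need not optimize it over $\mathcal F_i$.

**Theorem 3** *Let $\mathcal A$ be as in Theorem 2, and let $A_1\in\operatorname{co}\mathcal A$ be given. In the maximization problem, assume that $A_1$ is irreducible. For any choice of leading eigenvectors, the spectral simplex method with the above rule stops after at most $d$ pivots, at a matrix with the optimal spectral radius. The whole method can be carried out in a number of operations polynomial in $d$ and $N$.*

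*Proof* No row is replaced twice, so there are at most $d$ pivots. Let $A$ be the final matrix and $v$ its chosen leading eigenvector.

In the minimization problem, the stopping condition says that $\bar Av\ge\rho(A)v$. Hence $\rho_{\min}\ge\rho(A)$ by Lemma 1(a).

In the maximization problem, we first show that $v_K\ne0$. Otherwise $\rho(A)$ is an eigenvalue of the principal submatrix of $A$ on the complement of $K$. That submatrix is the same as in $A_1$, so by Lemma 1(c) its spectral radius is less than $\rho(A_1)\le\rho(A)$. This is a contradiction. The stopping condition gives $\bar A_{KK}v_K\le\rho(A)v_K$, and Lemma 1(c) yields $\rho_{\max}\le\rho(A)$.

It remains to compute a leading eigenvector of each iterate $A_k$. The polynomial vector $g(\lambda)=\operatorname{adj}(\lambda I-A_k)e$ is positive for $\lambda>\rho(A_k)$. So its first nonzero Taylor coefficient $v$ at $\rho(A_k)$ is nonnegative. The vector $(\lambda I-A_k)^{-1}e$ is unbounded as $\lambda\downarrow\rho(A_k)$, so $\det(\lambda I-A_k)$ vanishes there to higher order than $g$. The identity $(\lambda I-A_k)g(\lambda)=\det(\lambda I-A_k)e$ now shows that $A_kv=\rho(A_k)v$. Each test in the main loop is thus the sign of a polynomial of degree less than $d$ at the algebraic number $\rho(A_k)$. $\square$

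## 6 Applications

### 6.1 The von Neumann growth model

Let $X,Y\ge0$ be the input and output matrices of an economy, with no zero column in $X$. Its expansion factor is the largest $\lambda$ for which $Yy\ge\lambda Xy$ has a solution $y\ge0$ with $(e,y)>0$. Unlike the Leontief model of [18, Sect. 7.2], this model allows joint production.

The set of feasible $\lambda$ contains $0$, and with any number it contains all smaller ones. Normalizing $(e,y)=1$ shows that it is closed and bounded above. Hence the expansion factor is a critical value. Theorem 1 computes it in a number of operations polynomial in the dimensions of $X$.

### 6.2 Positive linear switching systems

For a product family of Metzler matrices with finite uncertainty sets, adding a suitable multiple of $I$ gives a nonnegative family. Theorem 2 therefore finds the largest real eigenvalue over the family, and a matrix attaining it, in a number of operations polynomial in $d$ and $N$. For an irreducible family, this eigenvalue determines the stability of the switching system [18, Theorem 6].

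*Remark 2* Two questions remain open. Can the operation count of Theorem 2 be combined with polynomial bit lengths on rational inputs? Is there a polynomial pivot rule that uses only the current leading eigenvector and its scalar products with the available rows?

## Appendix

*Proof of Lemma 3* We use the pigeonhole argument of Siegel's lemma. Regard the $\Delta_{B_j}$ as integer polynomials in the at most $n^2$ entries of a generic $m\times n$ matrix. For $S\subset\{1,\dots,M\}$ put $f_S=\prod_{j\in S}\Delta_{B_j}$. This polynomial has degree at most $M$ in each variable, and the moduli of its coefficients sum to at most $n^{nM}$.

There are $2^{2^M}$ collections $\mathcal S$ of such subsets. Each sum $\sum_{S\in\mathcal S}f_S$ is supported on a fixed set of at most $(M+1)^{n^2}$ monomials, with coefficients of modulus at most $2^Mn^{nM}$. The logarithm of the number of possible sums is therefore at most

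$$(M+1)^{n^2}(M+2+n^2M)\le(M+1)^{n^2+2}\le2^{8n^3}<2^M.$$

Here we used $M+1\le2^{4n}$ and $n\ge2$.

So two different collections have the same sum. Cancelling their common members gives an identity $\sum\pm f_S=0$ over a nonempty family of distinct subsets. Evaluate it at $E$, where no $f_S$ vanishes. If $f_S$ and $f_{S'}$ are the two terms of largest modulus, in this order, then $1\le|f_S/f_{S'}|\le2^M$. Take for $\varepsilon$ the difference of the indicator vectors of $S$ and $S'$. $\square$

## References

1. Akian, M., Gaubert, S., Grand-Clément, J., Guillaud, J.: The operator approach to entropy games. Theory Comput. Syst. **63**, 1089–1130 (2019)
2. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
3. Blondel, V.D., Nesterov, Y.: Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. SIAM J. Matrix Anal. Appl. **31**, 865–876 (2009)
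4. Blum, L., Shub, M., Smale, S.: On a theory of computation and complexity over the real numbers. Bull. Amer. Math. Soc. **21**, 1–46 (1989)
5. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)
6. Cvetković, A., Protasov, V.Yu.: The greedy strategy for optimizing the Perron eigenvalue. Math. Program. **193**, 1–31 (2022)
7. Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217 (2026)
8. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
9. Grinold, R.C.: The Hirsch conjecture in Leontief substitution systems. SIAM J. Appl. Math. **21**, 483–485 (1971)
10. Howard, R.A., Matheson, J.E.: Risk-sensitive Markov decision processes. Manag. Sci. **18**, 356–369 (1972)
11. Khachiyan, L.G.: A polynomial algorithm in linear programming. Soviet Math. Dokl. **20**, 191–194 (1979)
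12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Shisha, O. (ed.) Inequalities III. Academic Press, New York (1972)
13. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
14. Megiddo, N.: Combinatorial optimization with rational objective functions. Math. Oper. Res. **4**, 414–424 (1979)
15. Melekopoglou, M., Condon, A.: On the complexity of the policy improvement algorithm for Markov decision processes. ORSA J. Comput. **6**, 188–192 (1994)
16. Nesterov, Y., Protasov, V.Yu.: Optimizing the spectral radius. SIAM J. Matrix Anal. Appl. **34**, 999–1013 (2013)
17. OpenAI: Strongly polynomial linear programming. Preprint (2026). Cited here through [5, 7]
18. Protasov, V.Yu.: Spectral simplex method. Math. Program. **156**, 485–511 (2016)
19. Tucker, A.W.: Dual systems of homogeneous linear relations. In: Linear Inequalities and Related Systems, pp. 3–18. Princeton University Press, Princeton (1956)
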